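# The size of reduced RLT systems for sparse polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced RLT constraints are obtained by multiplying the linear equations of a polynomial program by monomials, and they serve to replace nonlinear terms. We determine how many multipliers it takes to replace as many terms as possible in a program with $k$ nonlinear monomials of degree at most $q$. For fixed $q$ the worst case is $\Theta(k^{\lceil\log_2 q\rceil})$, whereas the dense system has exponent $q-1$. For unbounded degree no polynomial bound holds. We give programs in $n$ variables in which reduced RLT constraints can replace all but $\sqrt k$ terms, yet saving even one term with them takes $n^{\Theta(\log n)}$ added variables. Polynomially many multipliers suffice in any degree if the equations split into independent blocks with boundedly many rows and each monomial has degree at most one in each block.

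**Keywords:** polynomial, sparse, MINLP, reformulation, RLT, lower bound, Nullstellensatz.

## 1 Introduction

Consider the polynomial program

$$
\left.\begin{array}{rl}
\min_x & f(x)\\
& g(x)\le 0\\
& Ax=b\\
& x^L\le x\le x^U,
\end{array}\right\}\tag{1}
$$

in $n$ variables, some of which may be integer. Let $\beta$ be the set of nonlinear monomials of $f$ and $g$, let $k=|\beta|$, and let $q\ge2$ bound their degrees.

The Reformulation-Linearization Technique (RLT) [2] multiplies constraints together and replaces each monomial by an added variable. The products of $Ax=b$ with monomials, called reduced RLT (rRLT) constraints, make some of the nonlinear definitions of the added variables redundant. This was shown for quadratic programs in [3, 4]. It was extended to higher degree by Sherali, Dalkiran and Liberti [5] and by Cafieri, Hansen, Létocart, Liberti and Messine [1]. The theory uses all $\binom{n+q-1}{q-1}$ multipliers of degree below $q$, and so it turns a sparse program into a dense one.

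For sparse programs, Cafieri et al. use bipartite matching to select products that create more equations than new monomials. Their graph still has a vertex for every product of a row and a multiplier, and their criterion counts equations without regard to rank. The filtering of [6] exploits sparsity, but it concerns bound factor inequalities. This leaves a basic question: *how large must an rRLT system be if it is to replace every term that rRLT constraints can replace?* To our knowledge, no exponent better than $q-1$ was known, and neither was a superpolynomial lower bound.

We give three answers.

1. For every $A$ and $b$ it suffices to use certain products of $\lceil\log_2q\rceil$ divisors of monomials in $\beta$. For each fixed $q$, the resulting bound $O(k^{\lceil\log_2q\rceil})$ is optimal up to a constant factor (Thms. 3.1 and 3.4).
2. For unbounded degree, rRLT systems of polynomial size may fail to save a single term, although larger ones save almost all. This already happens for equations of the form $x_j-x_{j'}=1$ (Thm. 4.3). The same programs have no exact RLT bound of polynomial size (Thm. 5.1). Both facts follow from a locality theorem for tensors (Thm. 4.2).
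3. Polynomial size suffices in any degree for block-multilinear programs with boundedly many rows per block (Thm. 4.4). A special case answers a question of Filmus, Hirsch, Riazanov, Smal and Vinyals [8], for proofs with complemented variables and size counted in monomials.

A derivation from rRLT constraints is a Nullstellensatz certificate with linear axioms. The superpolynomial size lower bounds that we know for such certificates use nonlinear axioms. Hrubeš and Tzameret [10] study interpolation identities like ours in proof systems that may reuse derived equations. The closest relative of Thm. 3.4 is Kalachev's result on products of Reed–Solomon codes [11], which in our terms gives a cubic relation needing as many multipliers as it has terms. Splitting a product and using the linear relations among its parts is the idea behind the identity test of Raz and Shpilka [9]. Our lower bounds count clusters at geometrically growing scales, a strategy used by Bravyi and Haah [12] for quantum codes.

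We identify a multiset $J$ of variable indices with the monomial $x_J$. Its added variable is $w_J$, where $w_\emptyset=1$ and $w_{(j)}=x_j$. For sets of monomials $D$ and $D'$, the set of pairwise products is $DD'$. We put $h=\lceil\log_2q\rceil$.

Sect. 2 defines complete sets of multipliers. Sect. 3 treats fixed degree and Sect. 4 unbounded degree. Sect. 5 turns to relaxation bounds. Proofs are in the appendix.

## 2 rRLT for sparse polynomial programs

Assume that $X=\{x\in\mathbb R^n\mid Ax=b\}$ is nonempty. A *relation* is a polynomial that vanishes on $X$. A finite set $\sigma$ of monomials containing $1$, the *multipliers*, gives the rRLT system

$$
\forall J\in\sigma\qquad A\mathbf w_J=b\,w_J,\tag{2}
$$

where $\mathbf w_J=(w_{(J,1)},\dots,w_{(J,n)})$. Let $I(\sigma)$ be the linear span of the corresponding polynomials $(a_ix-b_i)x_J$. For a finite set $N$ of nonlinear monomials, put

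$$
R_N(\sigma)=\{(x,w)\mid (2)\text{ holds and }w_J=x_J\text{ for all }J\in N\}.
$$

We call $R_N(\sigma)$ *exact* if all its points satisfy $w_J=x_J$ for every $J\in\beta$. In that case (1) has a reformulation with $|N|$ nonlinear terms.

Say that $N$ *generates* $\beta$ if each monomial in $\beta$ equals, on $X$, an affine function plus a linear combination of monomials in $N$. The minimal generating subsets of $\beta$ are the bases of a linear matroid. Let $\nu$ be their common size. No generating set, inside $\beta$ or not, is smaller.

**Definition 2.1.** *The set $\sigma$ is* complete *if $I(\sigma)$ contains every relation whose nonlinear monomials all belong to $\beta$.*

**Proposition 2.2.** *If $R_N(\sigma)$ is exact, then $N$ generates $\beta$, so $|N|\ge\nu$. If $\sigma$ is complete, then $R_N(\sigma)$ is exact for every generating set $N\subseteq\beta$. Conversely, if $R_N(\sigma)$ is exact for some $N\subseteq\beta$ with $|N|=\nu$, then $\sigma$ is complete.*

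A complete system therefore achieves the largest possible reduction without introducing new nonlinear terms. The greedy algorithm then finds a generating set $N\subseteq\beta$ of least total convexity gap, as it does for dense programs in [1].

We call (1) *block-multilinear* if its variables are partitioned into blocks so that each row of $Ax=b$ involves only one block, and each monomial in $\beta$ has degree at most one in each block. Then $X$ is a product of affine spaces, one for each block.

## 3 Compact rRLT systems

### 3.1 Choosing good multipliers

Let $D_p$ be the set of monomials of degree at most $p$, including $1$, that divide some monomial in $\beta$. Define

$$
\sigma_1=\{1\},\qquad
\sigma_p=\sigma_{\lceil p/2\rceil}D_{\lfloor p/2\rfloor}\ \cup\ \sigma_{\lfloor p/2\rfloor}D_{\lceil p/2\rceil}\quad(p\ge2).\tag{3}
$$

These sets depend on $\beta$ alone.

**Theorem 3.1.** *(a) For every consistent system $Ax=b$, the set $\sigma_q$ is complete, and $|\sigma_q|\le q\,30^q k^{h}$.*

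*(b) A block-multilinear program with $B$ blocks has a complete set of at most $B\,(qk+k+1)^{\lceil\log_2B\rceil}$ multipliers.*

*Example 3.2.* For quartic programs, $\sigma_4=D_1D_2$. This gives at most $11k(n+1)$ multipliers instead of $\binom{n+3}{3}$. For $q=8$ we get $\sigma_8=D_1D_2D_4$, which has size $O(k^3)$, while the dense set has size $\Theta(n^7)$.

### 3.2 Optimality of the exponent

Let $k\ge2$ and $d=\lceil(k-1)/q\rceil$. Take $q$ blocks of $k$ variables $x_{it}$, where $i\le q$ and $t\le k$, with the equations

$$
\forall i\le q,\ t\le k-d\qquad\sum_{s=0}^d(-1)^s\binom ds x_{i,t+s}=0.\tag{4}
$$

They say that $x_{it}$ is a polynomial in $t$ of degree below $d$. Let $\beta=\{T_1,\dots,T_k\}$, and define

$$
T_t=\prod_{i\le q}x_{it},\qquad
\Delta=\sum_{t\le k}(-1)^t\binom{k-1}{t-1}T_t.\tag{5}
$$

On $X$, the value $T_t$ is a polynomial in $t$ of degree at most $q(d-1)\le k-2$. Hence $\Delta$ is a relation, and $\nu<k$.

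View a monomial $x_{1t_1}\cdots x_{qt_q}$ as a word $(t_1,\dots,t_q)$. A *subcube* is a set of words obtained by fixing the letters in some coordinates and leaving the others free.

**Lemma 3.3.** *For the system (4), a relation supported on the union of at most $d$ subcubes is a sum of relations, each supported on one of them.*

Each useful multiplier gives a relation on a subcube with one free coordinate. The lemma lets us double the number of free coordinates while dividing the number of subcubes by $d/4^q$. This can be done $h$ times.

**Theorem 3.4.** *For the system (4), suppose that $R_N(\sigma)$ is exact for some $N\subsetneq\beta$. Then*

$$|\sigma|\ge(d/4^q)^h,$$

*and (2) contains at least $(d/q)(d/4^q)^h$ added variables.*

For fixed $q$, the smallest complete set thus has $\Theta(k^h)$ multipliers in the worst case. Among programs with $n\le qk$, the worst-case number of added variables is $\Theta(k^{h+1})$.

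## 4 Dealing with high degree

Thm. 3.4 relies on dense rows: any $d$ variables of a block are independent. We now give an argument that needs no such property.

### 4.1 Small systems are local

Let $V=V_1\otimes\cdots\otimes V_q$ be a tensor product of finite-dimensional real spaces. Let $S$ be a finite set indexing nonzero tensors $v_J=v_{J1}\otimes\cdots\otimes v_{Jq}$. Define $\delta(J,J')$ as the number of coordinates $i$ for which $v_{Ji}$ and $v_{J'i}$ are not proportional. This is a pseudometric on $S$.

**Definition 4.1.** *A dependence $\sum_Jc_Jv_J=0$ is* local *if its support has diameter at most $1$. A map $F$ from $S$ to a vector space is* consistent *if $\sum_Jc_JF(J)=0$ for every local dependence.*

**Theorem 4.2.** *Let $\tau\ge1$ be an integer with $|S|\le2^{\tau^2}$. For every $J_0\in S$ there is a consistent map $z:S\to\mathbb R$ such that $z(J_0)=1$ and*

$$z(J)=0\quad\text{whenever}\quad\delta(J,J_0)\ge2^{9\tau+2}.$$

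Suppose that one term of a dependence is at distance $R$ from all the others. By the theorem, deriving that dependence from multilinearity takes $R^{\Omega(\log R)}$ rank-one tensors, however they are chosen.

### 4.2 A program with no compact rRLT system

Let $k\ge q+2$, with $T_t$ and $\Delta$ as in (5), and consider

$$
\left.\begin{array}{rl}
\min_x&\Delta(x)\\
\forall i\le q,\ t<k& x_{i,t+1}-x_{it}=1\\
\forall i\le q,\ t\le k& t\le x_{it}\le t+1.
\end{array}\right\}\tag{6}
$$

The feasible points are $x_{it}=u_i+t$ with $u\in[0,1]^q$. Since $T_t=\prod_i(u_i+t)$ has degree $q$ in $t$, the objective vanishes on $X$. For $q\ge2^{13}$, put

$$
\tau=\lfloor(\log_2q-4)/9\rfloor,\qquad L(q)=2^{\tau^2}=q^{(1/81-o(1))\log_2q}.\tag{7}
$$

**Theorem 4.3.** *Program (6) has $\nu=q-1$. Suppose that $q\ge2^{13}$ and that (6) and (2) together involve at most $L(q)$ distinct monomials, counting $1$ and the variables. If $R_N(\sigma)$ is exact, then $|N|\ge k$. The same holds with any subset of the constraints (2) in place of (2).*

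Here the multipliers may have any degree, and $N$ need not lie in $\beta$. Take $k=q^2$, so that $n=q^3$. By Thm. 3.1(b), a system with $n^{O(\log n)}$ added variables leaves fewer than $\sqrt k$ nonlinear terms. By Thm. 4.3, leaving $k-1$ terms already requires $n^{\Omega(\log n)}$ added variables.

### 4.3 Greedy algorithm for blocks with few rows

The blocks of (6) have many rows. When they have few, a relation can be derived by repeatedly eliminating the least frequent variables of a block. It is essential to treat the constant $1$ as a variable that may itself be eliminated.

**Theorem 4.4.** *Suppose that each row of $Ax=b$ involves one block, and that each block has at most $r\ge1$ rows. Let $c=1+(r+2)\ln(2(r+1)^2)$. Consider a relation with $K$ terms, of degree at most $q$ and of degree at most one in each block. It is a sum of at most*

$$qK+2(r+1)K^c$$

*products of a monomial and an affine relation of one block. If $r=1$, then $qK+K^2$ products suffice. Consequently, block-multilinear programs with at most $r$ rows per block have complete sets of $(qk)^{O(r\log 2r)}$ multipliers.*

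The case $r=1$ covers disjoint assignment constraints, which occur in compact linearization [7]. It also covers complemented binary variables.

**Corollary 4.5.** *Over any field, let $p(x,\bar x)$ have $K$ terms and degree at most $q$. Suppose that $p$ vanishes whenever $x\in\{0,1\}^n$ and $\bar x=\mathbf 1-x$. Then $p$ is a linear combination of at most $K^2+4qK$ monomial multiples of the polynomials $x_j^2-x_j$ and $x_j+\bar x_j-1$.*

Filmus et al. [8, Sect. 1.2] ask whether Nullstellensatz and Sherali–Adams proofs become stronger when these multiples are omitted from the size count. For proofs with complemented variables, Cor. 4.5 shows that they can be restored with a number of monomials polynomial in the size and degree.

## 5 Consequences for Branch-and-Bound

We finally allow inequalities and more general added variables. A *node* $\Omega$ of (6) consists of the feasible points with $u_i\in U_i$ for all $i$, where the sets $U_i\subseteq[0,1]$ are nonempty. A *product* is a function $\prod_i\phi_i(u_i)$.

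A *product relaxation* of $\Omega$ is a linear program with one variable for each member of a finite family $S$ of products. The family includes the $x_{it}$, the $T_t$, and the constant $1$, whose variable is fixed to $1$. The objective is the linearization of $\Delta$. Every other constraint is valid on $\Omega$ and is of one of two kinds:

- (a) an equation whose products all have the same factors outside one block;
- (b) an inequality that is strict at some point of $\Omega$.

The *size* of the relaxation is $|S|$. Kind (a) includes the rRLT constraints and the monomial multiples of integrality conditions. A product of bound factors is of kind (b) unless it vanishes on $\Omega$. In that case the product of its factors from some block vanishes, so it follows from equations of kind (a). Hence every selection of RLT constraints is covered, even after adding auxiliary variables that each depend on one block.

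**Theorem 5.1.** *Let $q\ge2^{13}$, and suppose that at least $q/2$ of the sets $U_i$ have more than one point. Then every product relaxation of $\Omega$ of size at most $L(q)$ has a negative bound (possibly $-\infty$), although the optimum is $0$.*

Suppose that the variables of (6) are integer. Consider a Branch-and-Bound algorithm that uses such relaxations, branches on single variables, and discards a node only when its bound reaches $0$. Each branching fixes one $u_i$, so the tree has at least $2^{q/2}$ leaves. A complete rRLT system gives the bound $0$ at the root.

We do not estimate the gap in Thm. 5.1, so this statement concerns zero tolerance. The theorem does not cover auxiliary variables that are sums across blocks, or semidefinite constraints. Nor does it say that the missing equations are hard to compute: in (6) one can adjoin $\Delta=0$ directly. Our lower bounds measure the cost of obtaining such equations from RLT constraints.

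## A Appendix: Proofs

Since $X\ne\emptyset$, every affine relation is a linear combination of the rows of $Ax=b$, and so belongs to $I(\{1\})$.

**Proof of Prop. 2.2.** Fix $x\in X$. Put $z_J=w_J-x_J$, and view $z$ as a linear functional on the span of the monomials involved. Let $\mathrm{Aff}$ be the space of affine polynomials. The points of $R_N(\sigma)$ above $x$ correspond to the functionals $z$ that annihilate $I(\sigma)$, $\mathrm{Aff}$ and $N$. Thus exactness is equivalent to

$$
\beta\subseteq I(\sigma)+\mathrm{Aff}+\operatorname{span}N.\tag{8}
$$

This implies that $N$ generates $\beta$. If $\sigma$ is complete and $N\subseteq\beta$ generates $\beta$, then (8) holds by Def. 2.1.

Finally, assume (8) with $N\subseteq\beta$ and $|N|=\nu$. Any relation in $\mathrm{Aff}+\operatorname{span}\beta$ is congruent modulo $I(\sigma)$ to a relation in $\mathrm{Aff}+\operatorname{span}N$. By minimality of $N$ the latter is affine, so it lies in $I(\sigma)$. □

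**Lemma A.1.** *Let $\mathcal U,\mathcal U'$ be finite-dimensional spaces of polynomials in disjoint sets of variables. Let $\mathcal U_0,\mathcal U_0'$ be their subspaces vanishing on sets $Y,Y'$ respectively. A polynomial in $\mathcal U\otimes\mathcal U'$ that vanishes on $Y\times Y'$ lies in $\mathcal U_0\otimes\mathcal U'+\mathcal U\otimes\mathcal U_0'$.*

*Proof.* Modulo $\mathcal U_0\otimes\mathcal U'$, write the polynomial as $\sum_jp_jp_j'$, with the $p_j$ linearly independent on $Y$. Evaluating at each point of $Y'$ shows that every $p_j'$ vanishes there. □

**Proof of Thm. 3.1.** Consider a relation $f+\ell$, with $f\in\operatorname{span}\beta$ and $\ell$ affine. On $X$, the value of $\ell$ depends only on the variables occurring in $\beta$. Hence $\ell$ agrees on $X$ with an affine function $\ell'$ of those variables, and $\ell-\ell'\in I(\{1\})$. It therefore suffices to treat relations in the span of $\beta\cup D_1$.

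(a) We show by induction on $p$ that every relation $f\in\operatorname{span}D_p$ lies in $I(\sigma_p)$. The case $p=1$ is clear. For $p\ge2$, let $a=\lceil p/2\rceil$ and $a'=\lfloor p/2\rfloor$.

Let $\hat f(x_0,x)=x_0^pf(x/x_0)$. This form vanishes on the linear space $\Lambda=\{(x_0,x)\mid Ax=bx_0\}$, because the points with $x_0\ne0$ are dense in $\Lambda$. Thus $\hat f(\xi+\xi')$ vanishes on $\Lambda\times\Lambda$. By scaling $\xi$ and $\xi'$ separately, so does its component of bidegree $(a,a')$.

Set $x_0=x_0'=1$ in this component, and call the result $P(x,x')$. It lies in $\operatorname{span}D_a\otimes\operatorname{span}D_{a'}$ and vanishes on $X\times X$. The identity $\hat f(s\xi+t\xi)=(s+t)^p\hat f(\xi)$ gives

$$P(x,x)=\binom pa f(x).$$

Apply Lemma A.1 and set $x'=x$. Then $f$ is a sum of relations in $\operatorname{span}D_a$ multiplied by members of $D_{a'}$, and of relations in $\operatorname{span}D_{a'}$ multiplied by members of $D_a$. Induction and (3) give $f\in I(\sigma_p)$. Since $\beta\cup D_1\subseteq D_q$, the set $\sigma_q$ is complete.

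Unrolling (3) expresses $\sigma_q$ as a union of at most $q$ sets $D_{p_1}\cdots D_{p_l}$, where $l\le h$ and $p_j\le2^{h-j}\le q/2^{j-1}$. Moreover,

$$|D_p|\le k\sum_{i\le p}\binom qi\le k(eq/p)^p,$$

and the last expression increases on $0<p\le q$. Each set in the union therefore has size at most

$$k^h\prod_{i\ge0}(e2^i)^{q/2^i}=k^h(4e^2)^q\le30^qk^h.$$

(b) For a set $\mathcal I$ of blocks, let $D_{\mathcal I}$ consist of the parts in $\mathcal I$ of the monomials in $\beta\cup D_1$. Then $|D_{\mathcal I}|\le qk+k+1$. For a single block, put $\sigma_{\mathcal I}=\{1\}$. Otherwise split $\mathcal I$ as evenly as possible into $\mathcal I'$ and $\mathcal I''$, and put

$$\sigma_{\mathcal I}=\sigma_{\mathcal I'}D_{\mathcal I''}\cup\sigma_{\mathcal I''}D_{\mathcal I'}.$$

Since $X$ is a product, Lemma A.1 and induction show that every relation in $\operatorname{span}D_{\mathcal I}$ lies in $I(\sigma_{\mathcal I})$. The recursion has $B$ leaves and depth $\lceil\log_2B\rceil$, which gives the bound. □

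**Proof of Lemma 3.3.** Let $Q_1,\dots,Q_l$ be the subcubes, with $l\le d$. For each $i$, choose a set $Y_i$ of exactly $d$ letters that contains every letter fixed in coordinate $i$ by some $Q_j$.

By Lagrange interpolation, the variables $x_{it}$ with $t\in Y_i$ are free coordinates on $X$. Every other variable is, on $X$, a linear combination of those in its block. Let $\pi$ denote substitution of these combinations. For every polynomial $p$, the difference $p-\pi p$ is a relation, and $\pi p=0$ if $p$ is itself a relation. Since $\pi$ leaves the fixed letters of $Q_j$ unchanged, it preserves the space of polynomials supported on $Q_j$.

Write the given relation in any way as $p=\sum_jp_j$, with $p_j$ supported on $Q_j$. Then $p=\sum_j(p_j-\pi p_j)$ is the required decomposition. □

**Proof of Thm. 3.4.** The generators of $I(\sigma)$ are homogeneous in each block. Use (8) for a monomial in $\beta\smallsetminus N$, and take the component of degree one in every block. This gives a nonzero relation $f=\sum_tc_tT_t$ as a combination of generators of that multidegree. Their multipliers have one variable from every block but one. Grouping by multiplier writes $f$ as a sum of at most $|\sigma|$ relations, each supported on a subcube with one free coordinate.

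Let $\mu_p$ be the least size of a family $\mathcal F$ of subcubes, each with at most $p$ free coordinates, such that $f=\sum_{Q\in\mathcal F}f_Q$ for relations $f_Q$ supported on $Q$. Then $\mu_1\le|\sigma|$, and $\mu_p=1$ for $p\ge q$. We claim that

$$
\mu_{2p}\le4^q\mu_p/d\qquad(p<q).\tag{9}
$$

Take a family $\mathcal F$ of size $\mu_p$. We first show that each $Q\in\mathcal F$ meets at least $d$ other members. Suppose it does not. Since $Q$ has a fixed coordinate, it contains at most one word $T_t$. Now $f_Q=f-\sum_{Q'\ne Q}f_{Q'}$ is supported on the union of that word and at most $d-1$ subcubes $Q\cap Q'$.

Split $f_Q$ by Lemma 3.3. The piece on the single word is zero, because no monomial vanishes at the all-ones point of $X$. Add each remaining piece to the corresponding $f_{Q'}$. This removes $Q$ from the family, contradicting minimality.

If $Q$ meets $Q'$, then both lie in a subcube with at most $2p$ free coordinates. Call such a subcube *popular* if it contains at least $d/2^q$ members of $\mathcal F$. Each $Q$ lies in at most $2^q$ subcubes, so by the pigeonhole principle it lies in a popular one. Counting incidences shows that there are at most $2^q\mu_p/(d/2^q)$ popular subcubes. Assign each $f_Q$ to a popular subcube containing $Q$. This proves (9).

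Applying (9) for $p=1,2,\dots,2^{h-1}$ gives $\mu_1\ge(d/4^q)^h$.

For the added variables, note that at least $\mu_1$ of the relations obtained by grouping are nonzero. Each has more than $d$ monomials, since any $d$ variables of a block are independent. All these monomials occur in (2), and each lies in only $q$ subcubes with one free coordinate. Hence there are at least $d\mu_1/q$ of them. □

For the proof of Thm. 4.2, let $V(J,H)$ be the tensor product of the spaces $V_i$ for $i\in H$ and the lines $\mathbb Rv_{Ji}$ for $i\notin H$. An operator on $V$ *acts on* a set $H'$ of coordinates if it is an operator on those factors, tensored with the identity on the others. Such an operator maps $V(J,H)$ into $V(J,H\cup H')$.

**Lemma A.2.** *Let $s,\rho\ge1$ be integers with $|S|<e^{s/8}$, and let $C,C'\in S$ satisfy $\delta(C,C')\ge8\rho$. Suppose that $F(J)\in V(J,H_J)$ and $|H_J|\le\rho$ for all $J\in S$. Then some operator $\Pi$ acting on at most $s$ coordinates satisfies*

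$$
\Pi F(J)=F(J)\ \text{ if }\delta(J,C)\le\rho,\qquad
\Pi F(J)=0\ \text{ if }\delta(J,C')\le\rho.
$$

*Proof.* Let $E$ be the set of coordinates in which $v_{Ci}$ and $v_{C'i}$ are not proportional. For $i\in E$, choose a projection $P_i$ of $V_i$ that fixes $v_{Ci}$ and annihilates $v_{C'i}$. As operators on $V$, these projections commute.

Let $J$ be within $\rho$ of $C$. Call $i\in E$ *good for $J$* if $i\notin H_J$ and $v_{Ji}$ is proportional to $v_{Ci}$. Then $P_iF(J)=F(J)$. For $J$ within $\rho$ of $C'$, define good coordinates using $C'$ instead. They satisfy $P_iF(J)=0$. In both cases at most $2\rho\le|E|/4$ coordinates of $E$ are not good.

Sample $i_1,\dots,i_s$ independently and uniformly from $E$. By Hoeffding's inequality [13], the probability that at least half of them are not good for a given $J$ is at most $e^{-s/8}$. So we can fix a sample in which more than half are good for each $J$ under consideration.

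The space $V$ is the direct sum of the joint eigenspaces of $P_{i_1},\dots,P_{i_s}$. Let $\Pi$ be the identity on those eigenspaces where more than half of the $s$ eigenvalues equal $1$, and zero on the others. If $J$ is near $C$, then $F(J)$ has components only in eigenspaces of the first kind. If $J$ is near $C'$, it has components only in eigenspaces of the second kind. □

**Proof of Thm. 4.2.** Put

$$\gamma=2^\tau,\qquad s=6\tau^2,\qquad\rho_j=38^j\,\tau\gamma^2s.$$

Then $|S|\le\gamma^\tau<e^{s/8}$. We decompose the map $J\mapsto v_J$ into consistent maps with supports of small diameter.

We maintain a consistent map $F:S\to V$ and sets $H_J$ with $F(J)\in V(J,H_J)$. Initially $F(J)=v_J$ and $H_J=\emptyset$. The support of $F$ will never grow.

*Stages.* At the start of stage $j=0,\dots,\tau-1$, put $\rho=\rho_j$. Choose a maximal subset $Z_j$ of the support of $F$ whose pairwise distances exceed $\rho$. Every point of the support is within $\rho$ of $Z_j$. Call $C\in Z_j$ *light* if at most $\gamma$ points of $Z_j$, including $C$, are within $18\rho$ of it. We perform the following cut at each light point in turn.

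*A cut at $C$.* Let $U=\{J\in S\mid\delta(J,C)\le9\rho\}$. Let $C_1,\dots,C_m$ be the points of $Z_j$ whose distance from $C$ lies in $[8\rho,10\rho]$, so that $m\le\gamma$. Let $G_0$ equal $F$ on $U$ and zero elsewhere.

For $l=1,\dots,m$, apply Lemma A.2 to $G_{l-1}$, $C$ and $C_l$, obtaining an operator $\Pi_l$. Put $G_l=\Pi_lG_{l-1}$, and add the coordinates on which $\Pi_l$ acts to $H_J$ for every $J\in U$. Finally put $G=G_m$ and replace $F$ by $F-G$. Throughout, $F(J)$ and $G_l(J)$ belong to $V(J,H_J)$.

*The lemma applies.* The light points within $9\rho$ of a given $J$ are pairwise within $18\rho$, so there are at most $\gamma$ of them. Each of their cuts adds at most $\gamma s$ coordinates to $H_J$. Over all stages, $|H_J|\le\tau\gamma^2s=\rho_0\le\rho$.

*The map $G$ is consistent.* We first check that $G(J)=0$ when $\delta(J,C)=9\rho$. This is clear if $G_0(J)=0$. Otherwise $J$ is within $\rho$ of a point of $Z_j$, which must be some $C_l$. Then $G_l(J)=0$, and hence $G(J)=0$.

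Now take a local dependence. If its support lies in $U$, then $G$ satisfies it, because on $U$ the map $G$ is a single linear operator applied to the previous $F$. Otherwise some point of the support has distance at least $9\rho+1$ from $C$. All its points then have distance at least $9\rho$, so $G$ vanishes on them. Thus $G$ and the new $F$ are consistent.

*Progress.* Each $\Pi_l$ fixes the values at points within $\rho$ of $C$. So the cut makes $F$ vanish at these points, and it preserves all existing zeros.

After the stage, every point of the support is therefore within $\rho$ of a point of $Z_j$ that is not light. It has more than $\gamma$ points of $Z_j$ within distance $19\rho$. The points of $Z_{j+1}$ are more than $38\rho$ apart, so their balls of radius $19\rho$ are disjoint. Hence

$$|Z_{j+1}|\le|Z_j|/(\gamma+1).$$

Define $Z_\tau$ in the same way after the last stage. Then $|Z_\tau|\le\gamma^\tau/(\gamma+1)^\tau<1$, so $F=0$.

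*Conclusion.* The map $J\mapsto v_J$ is the sum of the maps $G$ produced by the cuts. One of them has $G(J_0)\ne0$. Compose it with a linear functional that takes the value $1$ at $G(J_0)$. The result $z$ is consistent. Using $\tau^3\le3^\tau$, its support has diameter at most

$$18\rho_{\tau-1}=\tfrac{108}{38}\,\tau^3\,152^\tau<3\cdot456^\tau<2^{9\tau+2}.\qquad\square$$

**Proof of Thm. 4.3.** On $X$ we have $T_t=\sum_{j=0}^qe_j(u)\,t^{q-j}$, where the $e_j$ are the elementary symmetric polynomials. By interpolation, the $T_t$ have the same span as $e_0,\dots,e_q$. Modulo affine functions this span has dimension $q-1$.

Let $S$ be the set of monomials involved. On $X$, each is a nonzero product of univariate polynomials in $u_1,\dots,u_q$, and so is a rank-one tensor. Every rRLT constraint is a local dependence. Distinct monomials $T_t$ are at distance $q$ from each other, and at distance at least $q-1$ from $1$ and from every variable.

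By (7), $2^{9\tau+2}\le q/4$. For each $t$, Thm. 4.2 gives a consistent map $z^t$ with $z^t(T_t)=1$ that is supported within distance less than $q/4$ of $T_t$. These $k$ supports are disjoint, and they avoid $1$ and the variables.

If $|N|<k$, then some $z^t$, extended by zero outside $S$, vanishes on $N$. It annihilates the chosen rRLT constraints, $\mathrm{Aff}$ and $N$, but not $T_t$. This contradicts (8). □

**Proof of Thm. 4.4.** The *letters* of a block are its variables and the constant $1$, viewed as functions on $X$. Each term has exactly one letter from each block. A *step* rewrites one letter of one term by an affine relation of that block. It suffices to bound the number of steps needed to reduce the relation to zero.

First delete the terms containing a zero letter. Then replace each letter by a multiple of a fixed representative of its proportionality class, choosing $1$ to represent its own class. This takes at most $qK$ steps. The letters now in use within a block are nonzero and pairwise nonproportional, and no other letters will be introduced.

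We prove by induction on $K$ that $2(r+1)K^c$ further steps suffice. A nonzero relation has at least two terms, so some block uses at least two letters. Call them $y_1,y_2,\dots$, and suppose they occur in $k_1\ge k_2\ge\cdots$ terms.

Scan these letters in order, keeping each one that is linearly independent of its predecessors. Both $y_1$ and $y_2$ are kept, and at most $r$ letters are discarded. Rewrite each discarded letter using earlier kept letters. This takes at most $u=K-k_1$ steps.

The result has the form $\sum_{j\text{ kept}}y_jf_j$, where the $f_j$ do not involve the block. Since $X$ is a product and the kept letters are independent, every $y_jf_j$ is a relation. Its number of terms $K_j$ satisfies

$$K_j\le k_j+\sum_{t>j,\ t\text{ discarded}}k_t\le(r+1)k_j.$$

In particular, $K-K_1\ge\max(k_2,\,u-rk_2)\ge u/(r+1)$. For the kept indices $j\ge2$,

$$K_j\le\min\{K-k_1,\,(r+1)k_1\}\le\frac{r+1}{r+2}K,\qquad\sum_{j\ge2}K_j\le(r+1)u.$$

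Thus all $K_j<K$. The choice of $c$ gives $\big(\frac{r+1}{r+2}\big)^{c-1}\le\frac1{2(r+1)^2}$, and so

$$\sum_jK_j^c\le K^{c-1}\Big(K-\frac u{r+1}+\frac u{2(r+1)}\Big)\le K^c-\frac u{2(r+1)}.$$

The total number of steps is at most $u+2(r+1)\sum_jK_j^c\le2(r+1)K^c$.

Now let $r=1$. If no letter is discarded, no step is taken and $\sum_jK_j^2\le K^2$. Otherwise the discarded letter occurs in $k_0$ terms, and we take $k_0$ steps. It is preceded by $l\ge2$ kept letters, each with $k_j\ge k_0$. We have $K_j\le k_j+k_0$ for those letters and $K_j\le k_j$ for the others. Expanding the squares gives

$$K^2-\sum_jK_j^2\ge\big(1+l(l-1)-l\big)k_0^2\ge k_0.$$

Hence $K^2$ further steps suffice by induction.

For the last assertion, use the first paragraph of the proof of Thm. 3.1. Modulo affine relations, the relations in Def. 2.1 are spanned by at most $k$ polynomials, each with at most $qk+k+1$ terms. Apply the bound to each of them. □

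**Proof of Cor. 4.5.** We have

$$
x_j\bar x_j=x_j(x_j+\bar x_j-1)-(x_j^2-x_j),\qquad
\bar x_j^2-\bar x_j=\bar x_j(x_j+\bar x_j-1)-x_j\bar x_j.
$$

So a term of degree at least two in a pair $\{x_j,\bar x_j\}$ can be deleted, or lowered in degree, with at most three multiples. After at most $3qK$ multiples, we have at most $K$ terms, each of degree at most one in every pair.

Substituting $\bar x=\mathbf 1-x$ now gives a multilinear polynomial that vanishes on $\{0,1\}^n$, and is therefore zero. Apply the case $r=1$ of Thm. 4.4, whose proof is valid over every field. □

**Proof of Thm. 5.1.** Let $V_i$ be the span of the $i$-th factors of the products in $S$, viewed as functions on $U_i$. The products that do not vanish identically on $\Omega$ are nonzero rank-one tensors. The equations of kind (a) give local dependences among them.

If $|U_i|>1$, then the functions $1,u_i+1,\dots,u_i+k$ are pairwise nonproportional on $U_i$. Hence $T_1$ is at distance at least $q/2-1\ge2^{9\tau+2}$ from $1$, from the variables and from the other $T_t$. Thm. 4.2 gives a consistent map $z$ that vanishes on all of these and has $z(T_1)=1$. Extend it by zero to the products that vanish on $\Omega$.

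Choose a nonempty finite set of points of $\Omega$ such that each inequality of kind (b) is strict at one of them. Let $\bar w$ be the average of their lifted vectors. It satisfies all equations, satisfies all inequalities strictly, and has objective value $0$.

For small $\varepsilon>0$, the point $\bar w+\varepsilon z$ is therefore feasible. The coefficient of $T_1$ in $\Delta$ is $-1$, so its objective value is $-\varepsilon<0$. □
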